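# A Short Proof of the Group Fairness Bound for Output Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the effect of Gaussian output perturbation on the group fairness of binary linear classifiers. Emelianov and Perrot (2024) bounded this effect, with high probability and independently of the dimension, through the angular margins of the non-private model. We give a shorter proof of their theorem, with the same constants and for any positive definite noise covariance. It rests on a deterministic fact: the squared accuracy of a classifier is at most its accuracy on the harder of two independent examples. The required variance bound then follows from the formula for the expected accuracy, applied to a different test distribution.

## 1 Introduction

A model trained on personal data should protect the people in its training set and treat demographic groups equitably. A standard way to meet the first requirement, formalized as differential privacy (Dwork and Roth, 2014), is to add Gaussian noise to the learned weights. This noise changes some predictions, so the fairness of the released model is a random variable that one needs to control.

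For linear classifiers, the probability that one private prediction is correct has a closed form. Fairness, however, aggregates many predictions, and these are dependent because they share a noise vector. Emelianov and Perrot (2024) obtain their main result, a dimension-free bound on group fairness, by bounding the joint probabilities of pairs of private predictions. In this paper, we show that the noise only has to be analyzed one prediction at a time.

**Contributions.** In Section 3, we prove Theorem 5.3 of Emelianov and Perrot (2024) in the general form given in their appendix, together with their expectation and variance lemmas. The proof takes a few lines (Appendices A.1–A.3). Its only outside tools are Fubini's theorem, the triangle inequality in $L^2$, and Chebyshev's inequality. Section 4 is a complement on which the main proof does not depend. It gives self-contained proofs of their disagreement and individual fairness bounds, and a dimension-free group fairness bound suited to very small failure probabilities.

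### Related Works

**Margins limit the impact of privacy on fairness.** Mangold et al. (2023) bound the change in fairness through the distance between the private and non-private weights, which grows with the dimension. The closest work to ours is that of Emelianov and Perrot (2024), who remove this dependence for linear models. We know of no other proof of their theorem. We keep their final use of Chebyshev's inequality and replace the variance computation, which is the longest part of their argument.

**Margins determine the expected accuracy.** The expected error of a linear classifier with Gaussian weights is a classical formula of PAC-Bayesian theory (Langford and Shawe-Taylor, 2002; Germain et al., 2009). Our Lemma 3.1 is this formula, and we include its proof. Bastian et al. (2026) apply PAC-Bayesian theory to fairness, with guarantees that hold over the draw of the training set. Here the training set is fixed and the probability is over the noise.

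**Nested events are the worst case.** Among sums of Bernoulli variables with given means, the most dispersed one comes from nested events (Dhaene and Goovaerts, 1997). For two events, this is the Fréchet bound $\mathbf P(A\cap B)\le\min\{\mathbf P(A),\mathbf P(B)\}$, which Emelianov and Perrot apply to the noise. Our Lemma 3.2 is a counterpart of this bound for one fixed classifier. The argument of Section 4.1 is the one behind the subadditivity of expected shortfall (Acerbi and Tasche, 2002).

## 2 Setting and Notations

An example is a triple $z=(x,s,y)$ with features $x\in\mathbb R^p$, a sensitive attribute $s$, and a label $y\in\{-1,1\}$. We assume $x\neq0$, which is automatic when a constant feature encodes the bias, as it does in Emelianov and Perrot (2024). A model $g$ predicts $\hat y(g,x)=1$ if $g(x)\ge0$ and $-1$ otherwise. It is *correct on $z$* if $\hat y(g,x)=y$. We write $\Phi$ for the standard normal CDF and fix a failure probability $\zeta\in(0,1)$.

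**Accuracy and group fairness.** For any distribution $Q$ of examples, let
$$\mathcal A(g,Q)=\mathbf P_{Z\sim Q}[g\text{ is correct on }Z].$$
Let $\mathcal D_1,\dots,\mathcal D_K$ be the conditional distributions of the data in $K$ groups. A fairness measure has the form
$$\mathcal F_k(g)=C_k^0+\sum_{j=1}^K C_k^j\,\mathcal A(g,\mathcal D_j),$$
with constants that do not depend on $g$. This covers demographic parity, equalized odds, equality of opportunity and accuracy parity (Mangold et al., 2023). We exclude the case $C_k^1=\dots=C_k^K=0$, in which $\mathcal F_k$ is constant.

**Privacy.** The non-private model $h(x)=\theta^\top x$ is fixed. Output perturbation releases the linear model $h^{\rm priv}$ with weights
$$\theta^{\rm priv}=\theta+\sigma\xi,\qquad \xi\sim\mathcal N(0,\Sigma),$$
where $\sigma>0$ and $\Sigma$ is positive definite. The usual mechanism has $\Sigma=\mathbf I_p$.

**Angular margins.** The angular margin of $h$ at $z$, and its rescaling to $(0,1)$, are
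$$\alpha(z)=\frac{y\,\theta^\top x}{\sqrt{x^\top\Sigma x}},\qquad q(z)=\Phi\!\left(\frac{\alpha(z)}{\sigma}\right).$$
Given independent $Z,Z'\sim Q$, let $Z^{\min}$ be the one with the smaller angular margin, with $Z^{\min}=Z$ in case of a tie, and let $Z^{\max}$ be the other. We call $Z^{\min}$ the *harder* example and denote its distribution by $Q^{\min}$. This distribution does not depend on the noise $\xi$.

## 3 Group Fairness of Private Models

In this section, we state two lemmas on accuracy and then the main theorem. All proofs are in Appendix A.

### 3.1 Expected Accuracy and Squared Accuracy

The first lemma is the only step of the main proof that uses the linearity of the model or the distribution of the noise.

**Lemma 3.1 (Expected accuracy).** *The model $h^{\rm priv}$ is correct on a fixed example $z$ with probability $q(z)$. Hence, for every distribution $Q$,*
$$\mathbf E_\xi\big[\mathcal A(h^{\rm priv},Q)\big]=\mathbf E_Q[q(Z)].$$

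The distribution $Q$ need not be that of the data. The second lemma, in which the noise plays no role, tells us which one to choose.

**Lemma 3.2 (Squared accuracy).** *For every model $g$ and every distribution $Q$,*
$$\mathcal A(g,Q)^2\le\mathcal A(g,Q^{\min}).$$

Thus the second moment of the private accuracy on $Q$ is at most its first moment on $Q^{\min}$, which Lemma 3.1 has already computed.

### 3.2 High Probability Bound

Define
$$\mathcal E_{\mathcal A}(Q)=\mathbf E_Q[q(Z)],\qquad 
\mathcal V_{\mathcal A}(Q)=\mathbf E\big[q(Z^{\min})\big(1-q(Z^{\max})\big)\big],$$
$$\mathcal E_{\mathcal F_k}=C_k^0+\sum_{j=1}^K C_k^j\,\mathcal E_{\mathcal A}(\mathcal D_j),\qquad 
\mathcal V_{\mathcal F_k}=\Bigg(\sum_{j=1}^K|C_k^j|\sqrt{\mathcal V_{\mathcal A}(\mathcal D_j)}\Bigg)^2.$$
Since $1-\Phi(w)=\Phi(-w)$, these are exactly the quantities of Emelianov and Perrot (2024).

**Theorem 3.3 (Emelianov and Perrot, 2024).** *The variable $\mathcal F_k(h^{\rm priv})$ has mean $\mathcal E_{\mathcal F_k}$ and variance at most $\mathcal V_{\mathcal F_k}$. With probability at least $1-\zeta$ over the noise,*
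$$\big|\mathcal F_k(h^{\rm priv})-\mathcal E_{\mathcal F_k}\big|<\sqrt{\mathcal V_{\mathcal F_k}/\zeta}.$$
*For every $Q$, the same statements hold for $\mathcal A(h^{\rm priv},Q)$ with $\mathcal E_{\mathcal A}(Q)$ and $\mathcal V_{\mathcal A}(Q)$.*

The original proof treats the variance as a separate problem. It writes the second moment as an integral over the noise and two examples, exchanges the integrals, bounds a joint probability over the noise, and evaluates the resulting minimum. Lemma 3.2 replaces this computation by one inclusion of events and a second use of Lemma 3.1. Two smaller savings are routine: the signed score avoids a case distinction on the label, and the triangle inequality avoids an expansion into $K^2$ covariances.

The argument also identifies what the variance bound loses. The gap in Lemma 3.2 is the probability that $g$ is correct on $Z^{\min}$ and wrong on $Z^{\max}$. Hence $\mathcal V_{\mathcal A}(Q)$ exceeds the true variance by exactly the probability that the private model gets the harder example right and the easier one wrong.

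In the next section, we turn to the two other notions of fairness studied by Emelianov and Perrot (2024).

## 4 Disagreement and Individual Fairness of Private Models

### 4.1 Disagreement

Disagreement is also an accuracy on a modified distribution. For $Z\sim Q$, let $\overline Q$ be the distribution of $(X,S,-\hat y(h,X))$. This relabeled example has angular margin $-|\alpha(Z)|$, and
$$\mathbf P_Q[\hat y(g,X)\ne\hat y(h,X)]=\mathcal A(g,\overline Q).$$
Set $d(z)=\Phi(-|\alpha(z)|/\sigma)$. By Lemma 3.1 and Markov's inequality, the disagreement ratio of $h^{\rm priv}$ is below $\mathbf E_Q[d(Z)]/\zeta$ with probability at least $1-\zeta$.

This is Theorem 4.2 of Emelianov and Perrot (2024). Their "greater than $1-\zeta$" should read "at least $1-\zeta$", as a point mass with $d(z)=\zeta$ shows. The next theorem improves the bound by capping the contribution of each example at one.

**Theorem 4.1.** *Each of the following holds with probability greater than $1-\zeta$ over the noise.*

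1. *For a given distribution $Q$,*
$$\mathbf P_Q[\hat y(h^{\rm priv},X)\ne\hat y(h,X)]\le\mathbf E_Q\big[\min\{1,d(Z)/\zeta\}\big].$$
2. *For a given fairness measure,*
$$\big|\mathcal F_k(h^{\rm priv})-\mathcal F_k(h)\big|\le\sum_{j=1}^K|C_k^j|\,\mathbf E_{\mathcal D_j}\big[\min\{1,d(Z)/\zeta\}\big].$$

Since $\Phi(-w)\le e^{-w^2/2}$ for $w\ge0$, the last bound is, for every $\gamma\in(0,1)$, at most
$$\sum_{j=1}^K|C_k^j|\left(\mathbf P_{\mathcal D_j}\!\left[|\alpha(Z)|\le\sigma\sqrt{2\log\tfrac1{\gamma\zeta}}\right]+\gamma\right).$$
For $\Sigma=\mathbf I_p$, the bound of Mangold et al. (2023), as restated by Emelianov and Perrot, has this form with the threshold $2\sigma\sqrt{p\log(2/\zeta)}$ and without the term $\gamma$. At the price of that term, we remove the dimension and keep the logarithmic dependence on $\zeta$.

### 4.2 Individual Fairness

A linear model is Lipschitz with constant at most the norm of its weights, so this norm controls its individual fairness. Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme eigenvalues of $\Sigma$, and set
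$$u_t=\sigma\sqrt{\lambda_{\max}\big(p+2\sqrt{pt}+2t\big)},\qquad 
\ell_t=\sigma\sqrt{\lambda_{\min}\max\big(0,\,p-2\sqrt{pt}\big)}.$$

**Theorem 4.2 (Emelianov and Perrot, 2024, Theorem 3.1).** *Each of the following holds with probability greater than $1-\zeta$ over the noise.*

1. *$\|\theta^{\rm priv}\|_2<\|\theta\|_2+u_t$, where $t=\log(1/\zeta)$.*
2. *$\|\theta^{\rm priv}\|_2>\max\{\|\theta\|_2-u_t,\ \ell_t-\|\theta\|_2\}$, where $t=\log(2/\zeta)$.*

The original proof cites the chi-squared tail bounds of Laurent and Massart (2000). For completeness, we derive both tails from one standard Chernoff estimate (compare Dasgupta and Gupta, 2003). We claim no new idea for this result.

## 5 Conclusion and Discussion

We showed that the group fairness bound for output perturbation follows from the classical formula for the expected accuracy. It suffices to apply this formula to each group and to the harder of two examples from that group.

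**Limitations and perspectives.** The original proof is already elementary, and ours remains a second-moment argument that reaches the same variance bound. Like the original, it ignores the angles between feature vectors, so it cannot benefit from weak dependence between predictions. A lower bound on the gap in Lemma 3.2 in terms of these angles would directly sharpen Theorem 3.3.

## A Proofs

Sections A.1–A.3 form the complete proof of the main theorem.

### A.1 Proof of Lemma 3.1

The signed score $y\,h^{\rm priv}(x)$ is normal with mean $y\,\theta^\top x$ and standard deviation $\sigma\sqrt{x^\top\Sigma x}>0$. Outside the null event where it vanishes, $h^{\rm priv}$ is correct on $z$ exactly when this score is positive, which has probability $q(z)$. Integrating over $z\sim Q$ with Fubini's theorem gives the formula. ∎

### A.2 Proof of Lemma 3.2

Since $Z$ and $Z'$ are independent and $Z^{\min}$ is one of them,
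$$\mathcal A(g,Q)^2=\mathbf P[g\text{ is correct on }Z\text{ and on }Z']\le\mathbf P[g\text{ is correct on }Z^{\min}]=\mathcal A(g,Q^{\min}).\qquad∎$$

### A.3 Proof of Theorem 3.3

Lemma 3.1 and linearity give both means. By Lemma 3.2, followed by Lemma 3.1 for $Q^{\min}$,
$$\begin{aligned}
\mathrm{Var}_\xi\big[\mathcal A(h^{\rm priv},Q)\big]
&\le\mathbf E_\xi\big[\mathcal A(h^{\rm priv},Q^{\min})\big]-\mathcal E_{\mathcal A}(Q)^2\\
&=\mathbf E\big[q(Z^{\min})\big]-\mathbf E\big[q(Z)\,q(Z')\big]=\mathcal V_{\mathcal A}(Q),
\end{aligned}$$
where the last step uses $q(Z)q(Z')=q(Z^{\min})q(Z^{\max})$. The triangle inequality in $L^2$ then gives
$$\big\|\mathcal F_k(h^{\rm priv})-\mathcal E_{\mathcal F_k}\big\|_{L^2}\le\sum_{j=1}^K|C_k^j|\sqrt{\mathcal V_{\mathcal A}(\mathcal D_j)}=\sqrt{\mathcal V_{\mathcal F_k}}.$$
Both variance bounds are positive because $0<q<1$. Chebyshev's inequality therefore yields both high probability statements. ∎

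### A.4 Proof of Theorem 4.1

**Disagreement.** Let $R=\mathcal A(h^{\rm priv},\overline Q)$, let $b$ be the claimed bound, and suppose that the event $B=\{R>b\}$ has probability at least $\zeta$. By Lemma 3.1 applied to the relabeled example, for every $z$,
$$\mathbf P_\xi\big[\hat y(h^{\rm priv},x)\ne\hat y(h,x)\,\big|\,B\big]\le\min\{1,d(z)/\zeta\}.$$
Integrating over $z\sim Q$ gives $\mathbf E_\xi[R\mid B]\le b$, which contradicts the definition of $B$.

**Group fairness.** Let $c=\sum_{j=1}^K|C_k^j|$ and $Q=c^{-1}\sum_{j=1}^K|C_k^j|\,\mathcal D_j$. The accuracies of two models differ by at most their disagreement ratio, so
$$|\mathcal F_k(h^{\rm priv})-\mathcal F_k(h)|\le c\,\mathcal A(h^{\rm priv},\overline Q).$$
The first part, applied to this $Q$, concludes the proof. ∎

### A.5 Proof of Theorem 4.2

Write $\xi=\Sigma^{1/2}W$ with $W\sim\mathcal N(0,\mathbf I_p)$. For $r>0$ with $r\ne1$, let
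$$T_r=\{w:(r-1)(\|w\|_2^2-pr)\ge0\}.$$
The density of $\mathcal N(0,\mathbf I_p)$ with respect to $\mathcal N(0,r\mathbf I_p)$ is $r^{p/2}e^{-(r-1)\|w\|_2^2/(2r)}$, which is at most $(re^{1-r})^{p/2}$ on $T_r$. Since $T_r$ has probability less than one under $\mathcal N(0,r\mathbf I_p)$,
$$\mathbf P[W\in T_r]<(re^{1-r})^{p/2}.$$

Let $v=\sqrt{t/p}$. The right-hand side is at most $e^{-pv^2}=e^{-t}$ in two cases:

- for $r=1+2v+2v^2$, because $r\le e^{2v}$;
- for $r=1-2v$ with $v<1/2$, because $r\le e^{-2v-2v^2}$.

If $v\ge1/2$, then $\ell_t=0$, while $\xi\neq0$ almost surely. As $\lambda_{\min}\|W\|_2^2\le\|\xi\|_2^2\le\lambda_{\max}\|W\|_2^2$, we obtain in all cases
$$\mathbf P\big[\sigma\|\xi\|_2\ge u_t\big]<e^{-t},\qquad\mathbf P\big[\sigma\|\xi\|_2\le\ell_t\big]<e^{-t}.$$
Both claims now follow from
$$\big|\|\theta\|_2-\sigma\|\xi\|_2\big|\le\|\theta^{\rm priv}\|_2\le\|\theta\|_2+\sigma\|\xi\|_2,$$
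with a union bound for the second. ∎
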